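# Recursive Karcher Expectation Estimators and a Geometric Law of Large Numbers Without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the weak law of large numbers for the recursive Karcher expectation estimator on $\mathbf P_n$, the space of positive-definite matrices, with no moment assumption. For arbitrary distributions we give one sufficient and one necessary condition for convergence in probability. The two coincide when the tail of the distribution is irreducible, meaning that the large samples asymptotically have no common invariant subspace. The resulting criterion admits Cauchy tails, for which the Euclidean law fails. When the truncated first moment $L$ of the trace-free logarithm is unbounded, the tail condition is $L(kL(k))/L(k)\to1$. For a rotation-invariant family with slowly varying $L$, we also find the exact asymptotic probability that the estimator escapes to infinity. In that family the non-recursive Karcher mean is always consistent, so the two estimators are not asymptotically equivalent.

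## 1 Introduction

The average of i.i.d. real samples $z_1,\dots,z_k$ is understood completely. By the Kolmogorov–Feller theorem [5, §VII.7], it tends to $0$ in probability if and only if

$$k\,\mathbb P(|z|>k)\to0\qquad\text{and}\qquad \mathbb E[z;\,|z|\le k]\to0. \tag{KF}$$

This goes slightly beyond integrability, and it stops short of the Cauchy distribution.

For samples in $\mathbf P_n$ there are two natural substitutes for the average. The non-recursive Karcher mean minimizes the sum of squared distances to the samples. The recursive estimator moves, at step $k$, a fraction $1/k$ of the way to the new sample along a geodesic. Ho, Cheng, Salehian and Vemuri [7] showed that the latter converges in probability to the Karcher expectation. Their theorem is stated for arbitrary distributions, but its proof needs a finite variance. In that form it holds in every Hadamard space, by Sturm [13].

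Almost sure convergence under a first moment was proved by Yokota [14] in Hadamard spaces and by Lim and Pálfia [10] for positive operators. Pischke [12] recently made it quantitative and uniform in the distribution. The only weak law we know without a first moment is due to Lee and Jung [9]. It concerns the non-recursive mean, and assumes a symmetric distribution satisfying the tail condition in (KF).

*Our main theorem gives conditions for the weak law of the recursive estimator without moments or symmetry, and they are necessary and sufficient for distributions with an irreducible tail.* They are weaker than the Euclidean conditions. The reason is that distant samples create a restoring force through the curvature, and this force grows like the truncated first moment $L$. Our second theorem describes, for a rotation-invariant family, exactly how the law fails.

Several ingredients have classical counterparts. The condition $L(kL(k))\sim L(k)$ is familiar in regular variation [2]. Irreducibility is a form of the stability of measures at infinity studied by Douady and Earle [3] and by Kapovich, Leeb and Millson [8]. Our second theorem is analogous to Erickson's limit law for renewal overshoots with infinite mean [4].

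Section 2 collects background and Section 3 states the two theorems. They are proved in Sections 4 and 5, and Section 6 gives examples.

## 2 Preliminaries

Throughout, $n\ge2$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[U,Z]=UZ-ZU$. The distance and geodesics of $\mathbf P_n$ are

$$d(x,y)=|\mathrm{Log}(x^{-1/2}yx^{-1/2})|,\qquad x\#_ty=x^{1/2}(x^{-1/2}yx^{-1/2})^tx^{1/2}.$$

Both respect the congruence action of $\mathbf{GL}(n)$. For $0\le t\le1$ we use the following standard inequalities [1, 13], where $\|\cdot\|$ is the operator norm:

$$d^2(x\#_ty,p)\le(1-t)d^2(x,p)+t\,d^2(y,p)-t(1-t)d^2(x,y), \tag{1}$$

$$d(x\#_ty,x'\#_ty')\le(1-t)d(x,x')+t\,d(y,y'),\qquad \|x\#_ty\|\le\|x\|^{1-t}\|y\|^t. \tag{2}$$

For a random variable $R\ge0$ put

$$L(t)=\mathbb E\min(R,t),\qquad m_1(t)=\mathbb E[R;R\le t],\qquad m_2(t)=\mathbb E\min(R,t)^2.$$

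Note that $m_1(t)=L(t)-t\,\mathbb P(R>t)$ and $t\,\mathbb P(R>t)\le m_2(t)/t$.

**Lemma 1.** *Let $\varphi\ge1$ be nondecreasing, with $L(2k\varphi(k))-L(k)=o(\varphi(k))$ along the integers. Then*

$$t\,\mathbb P(R>t)=o(\varphi(t)),\qquad m_2(t)=o(t\varphi(t)),\qquad k\,\mathbb P(R>2k\varphi(k))\to0.$$

*If $L$ is slowly varying, then $t\,\mathbb P(R>t)=o(L(t))$, $m_2(t)=o(tL(t))$ and $m_1(t)\sim L(t)$.*

*Proof.* For $s<t$ we have $(t-s)\mathbb P(R>t)\le L(t)-L(s)$. Apply this to the pairs $(k,2k)$, $(k,2k\varphi(k))$ and $(t/2,t)$, and use $m_2(t)=\int_0^t2s\,\mathbb P(R>s)\,ds$. □

The next lemma is a version of Loynes's backward argument for queues [11].

**Lemma 2.** *Let $s<k$, $0<b\le w$ and $0<\eta\le1/4$. For $s<i\le k$, let $J_i\ge0$ be i.i.d., and let $\xi_i$ be martingale differences with $\mathbb E\xi_i^2\le v$. There is an event $G$, determined by these variables, with*

$$\mathbb P(G^c)\le\frac{\mathbb EJ_k}{(1-2\eta)b}+\frac{Cv}{\eta wb},$$

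*on which the following holds. If $V_s\le\max\{w,\eta b(k-s)\}$ and, for $s<i\le k$,*

$$V_i\le\begin{cases}V_{i-1}+J_i+\xi_i-b&\text{when }V_{i-1}>w,\\ 2w+J_i&\text{when }V_{i-1}\le w,\end{cases}$$

*then $V_k\le4w$. The constant $C$ is absolute.*

*Proof.* Let $G$ be the event that, for all $1\le\ell\le k-s$,

$$\sum_{k-\ell<i\le k}J_i\le(1-2\eta)b\ell,\qquad\sum_{k-\ell<i\le k}\xi_i\le w+\eta b\ell.$$

Averages of i.i.d. variables form a reverse martingale. By Doob's inequality, the first family of bounds therefore fails with probability at most $\mathbb EJ_k/((1-2\eta)b)$.

For the second family, group the lengths $\ell\in(2^{r-1},2^r]$. Each such sum is a difference of two forward partial sums within the last $\min(2^r,k-s)$ terms. Kolmogorov's inequality bounds the failure probability by

$$\sum_{r\ge0}\frac{4\cdot2^rv}{(w+\eta b2^{r-1})^2}\le\frac{Cv}{\eta wb}.$$

Now work on $G$, and suppose $V_k>w$. If $k-\ell\ge s$ is the last index at which $V\le w$, then

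$$V_k\le2w+(1-2\eta)b\ell+w+\eta b(\ell-1)-b(\ell-1)\le3w+b.$$

If there is no such index, then $V_k\le V_s+w-\eta b(k-s)\le w$, a contradiction. □

## 3 Algorithm and Theorems

**Recursive Karcher Expectation Estimator.** Given i.i.d. copies $X_1,X_2,\dots$ of a random matrix $X\in\mathbf P_n$, set

$$M_1=X_1,\qquad M_{k+1}=M_k\,\#_{1/(k+1)}\,X_{k+1}.$$

Fix a candidate limit $M\in\mathbf P_n$ and write

$$\mathrm{Log}(M^{-1/2}XM^{-1/2})=zI+Z,\qquad\mathrm{Tr}\,Z=0,\qquad R=|Z|.$$

The functions $L,m_1,m_2$ refer to this $R$, and $\mu(t)=\mathbb E[Z;R\le t]$. The letter $U$ denotes a trace-free symmetric matrix of norm one. The restoring force is measured by

$$\psi(U,Z)=\frac{|[U,Z]|^2}{4(1+|Z|)},\qquad g(t)=\min_U\mathbb E[\psi(U,Z);R\le t].$$

Since $0\le\psi\le R$, the function $g$ is nondecreasing and $g\le L$. For a function $\varphi\ge1$, consider the following condition along the integers:

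$$|\mu(k)|=o(\varphi(k))\qquad\text{and}\qquad L(2k\varphi(k))-L(k)=o(\varphi(k)). \tag{$C_\varphi$}$$

For $\varphi=1$ this is the Kolmogorov–Feller condition for $Z$.

Let $\nu_t$ be the law of the direction $Z/R$ under the weight $R\,1_{\{R\le t\}}/m_1(t)$. We call the tail **irreducible at $M$** if either $\mathbb ER<\infty$, or no weak limit point of $\nu_t$ as $t\to\infty$ is carried by matrices with a common invariant subspace other than $0$ and $\mathbb R^n$.

**Theorem 1 (Geometric Law of Large Numbers Without Moments).** *Let $X$ have any distribution on $\mathbf P_n$, and let $M\in\mathbf P_n$.*

*(a) If $z$ satisfies (KF) and $(C_{1+g})$ holds, then $M_k\to M$ in probability.*

*(b) If $M_k\to M$ in probability, then $z$ satisfies (KF) and $(C_{1+L})$ holds.*

*(c) If the tail is irreducible at $M$, then the conditions in (b) are also sufficient.*

*When $\mathbb ER=\infty$, condition $(C_{1+L})$ is equivalent to*

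$$\frac{\mu(k)}{L(k)}\to0\qquad\text{and}\qquad\frac{L(kL(k))}{L(k)}\to1. \tag{3}$$

When $\mathbb ER<\infty$, both $(C_{1+g})$ and $(C_{1+L})$ reduce to the Karcher equation $\mathbb EZ=0$. So Theorem 1 contains the theorem of [7] and its first-moment version.

Every law of $Z$ that is invariant under orthogonal conjugation has an irreducible tail and $\mu=0$. Indeed, a symmetric matrix that preserves all subspaces of a given dimension between $1$ and $n-1$ is scalar. For the following invariant laws we can say exactly what happens when (3) fails.

**Theorem 2 (Escape Law).** *Let $X=\exp(R\,O\Lambda O^\top)$, where $\Lambda=\mathrm{diag}(\lambda_1>\dots>\lambda_n)$ is fixed, trace-free and of norm one, $O$ is Haar distributed on the orthogonal group, and $R\ge0$ is independent of $O$. Suppose that $L$ is slowly varying and unbounded. For large $k$ let $a_k>0$ solve $a_k=kL(a_k)$, and put*

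$$\kappa=\max_{1\le q<n}\frac{\lambda_1+\dots+\lambda_q}{-(\lambda_n+\dots+\lambda_{n-q+1})}\ \ge1.$$

*Then, for every $\varepsilon>0$,*

$$\mathbb P\big(d(M_k,I)\le\varepsilon\big)=\left(\frac{L(k)}{L(a_k)}\right)^{\kappa}+o(1).$$

*The non-recursive Karcher mean of $X_1,\dots,X_k$ converges to $I$ in probability.*

The main term does not depend on $\varepsilon$, so the mass that does not converge to $I$ escapes to infinity.

## 4 Proof of the Main Theorem

By congruence we may take $M=I$. Scalars factor out of geodesics, so $M_k=e^{\bar z_k}\hat M_k$, where $\bar z_k$ is the average of the $z_i$ and $\hat M_k$ is the estimator built from the $e^{Z_i}$. Moreover,

$$d^2(M_k,I)=n\bar z_k^2+d^2(\hat M_k,I).$$

The Kolmogorov–Feller theorem handles $\bar z_k$, so from now on $X=e^Z$. Put

$$M_0=I,\qquad D_j=d(M_j,I),\qquad W_j=jD_j.$$

The main point is to show that $W_j$ drifts downward at a rate of order $1+g(k)$ whenever $j\le k$ and $W_j>\varepsilon k$. The drift comes from the following inequality.

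**Theorem 3 (Curvature Inequality).** *There is an absolute constant $c_0\in(0,1]$ such that, for all $U$, all $D\ge0$ and all trace-free symmetric $Z$,*

$$d^2(e^{DU},e^Z)\ge D^2+|Z|^2-2D\langle U,Z\rangle+2c_0D\min(D,1)\,\psi(U,Z).$$

*Proof.* Let $Z_s=\mathrm{Log}(e^{-sU/2}e^Ze^{-sU/2})$ and $f(s)=\frac12|Z_s|^2=\frac12d^2(e^{sU},e^Z)$. Work in an eigenbasis of $Z_s$, with eigenvalues $\zeta_p$. The divided-difference formula for the derivative of the logarithm gives

$$(Z_s')_{pq}=-\theta(\zeta_p-\zeta_q)U_{pq},\qquad\theta(x)=\tfrac x2\coth\tfrac x2,\quad\theta(0)=1.$$

Hence $f'(s)=-\langle Z_s,U\rangle$ and $f''(s)=\sum_{p,q}\theta(\zeta_p-\zeta_q)U_{pq}^2$. This is the known Hessian formula; see [6]. For an absolute $c>0$,

$$\frac{cx^2}{1+|x|}\le\theta(x)-1\le\frac{|x|}2.$$

Write $Z_s'=-U-T_s$. Since $[Z_s,U]_{pq}=(\zeta_p-\zeta_q)U_{pq}$, we have $|T_s|\le\frac12|[Z_s,U]|$. Therefore

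$$\Big|\frac d{ds}[Z_s,U]\Big|=|[T_s,U]|\le|[Z_s,U]|,$$

and Grönwall's inequality gives $|[Z_s,U]|\ge e^{-s}|[Z,U]|$. Also $|Z_s|\le|Z|+s$. For $0\le s\le1$, and a suitable $c_0$, it follows that

$$f''(s)-1\ge\frac{c\,|[Z_s,U]|^2}{1+2|Z_s|}\ge2c_0\psi(U,Z).$$

For larger $s$ we still have $f''\ge1$. Now insert these bounds into

$$2f(D)=|Z|^2-2D\langle U,Z\rangle+D^2+2\int_0^D(D-s)(f''(s)-1)\,ds.\qquad\square$$

The proof shows that $f''(0)>1$ when $[U,Z]\ne0$. Thus (1) is not an identity on $\mathbf P_n$, contrary to a remark in [7], and its defect drives our results. The proof also gives $|Z_s'|\le1+|Z_s|$, so

$$|Z_D-Z|\le D(5+|Z|)\qquad(0\le D\le4). \tag{4}$$

We state the next lemma for possibly asymmetric distances, which are needed in Section 5.

**Lemma 3.** *Suppose that $\delta\ge0$ satisfies the triangle inequality, that $\delta(I,\cdot)$ is geodesically convex, and that $\delta(x\#_sy,x\#_ty)=(t-s)\delta(x,y)$ for $s\le t$. Put $V_j=j\delta(I,M_j)$ and $V_j^*=j\delta(M_j,I)$. Then*

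$$V_{j+1}\le V_j+\delta(I,X_{j+1}),\qquad V_j\le V_{j+1}+\delta(X_{j+1},I),\qquad\delta(I,X_{j+1})\le V_{j+1}+V_j^*.$$

*Proof.* The first bound is convexity. Write $x=M_j$, $y=M_{j+1}$ and $X=X_{j+1}$. The other two follow from

$$j\delta(I,x)\le j\delta(I,y)+j\delta(y,x)=j\delta(I,y)+\delta(X,y)\le(j+1)\delta(I,y)+\delta(X,I),$$

$$\delta(I,X)\le\delta(I,y)+\delta(y,X)=\delta(I,y)+j\delta(x,y)\le(j+1)\delta(I,y)+j\delta(x,I).\qquad\square$$

For $\delta=d$ this says

$$|W_j-R_{j+1}|\le W_{j+1}\le W_j+R_{j+1}. \tag{5}$$

In particular, almost sure convergence forces $R_k/k\to0$ almost surely, and hence $\mathbb ER<\infty$. So convergence in probability cannot be strengthened to almost sure convergence beyond the first moment.

**Proposition 1.** *Fix $0<\varepsilon\le1$. Let $h=1+g(k)$ and $b=c_0\varepsilon h/2$, and suppose $|\mu(k)|\le b$. For $0\le s<k$ and $A\ge k$, the probability that both*

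$$W_s+\varepsilon(k-s)\le\max\{2\varepsilon k,\ b(k-s)/4\}\qquad\text{and}\qquad W_k>8\varepsilon k$$

*hold is at most*

$$(k-s)\,\mathbb P(R>A)+\frac{C_\varepsilon}h\left(\frac{m_2(k)}k+L(A)-L(k)\right).$$

*Proof.* Let $s<i\le k$ and $j=i-1$. Write $M_j=e^{D_jU_j}$, choosing a fixed $U_j$ if $D_j=0$. Inequality (1) with $t=1/i$ gives

$$W_i^2\le W_j^2+R_i^2-j\big(d^2(M_j,X_i)-D_j^2-R_i^2\big).$$

If $W_j>\varepsilon k$, then $D_j>\varepsilon$. Theorem 3 then yields

$$W_i-W_j\le\frac{W_i^2-W_j^2}{2W_j}\le\frac{R_i^2}{2\varepsilon k}+\langle U_j,Z_i\rangle-c_0\varepsilon\psi(U_j,Z_i). \tag{6}$$

Define

$$J_i=\frac{R_i^2}{\varepsilon k}1_{\{R_i\le k\}}+R_i1_{\{k<R_i\le A\}},\qquad Y_i=\big(\langle U_j,Z_i\rangle-c_0\varepsilon\psi(U_j,Z_i)\big)1_{\{R_i\le k\}}.$$

Let $\xi_i$ be $Y_i$ minus its conditional mean given $X_1,\dots,X_j$. That conditional mean is at most $|\mu(k)|-c_0\varepsilon g(k)\le\varepsilon-b$. Moreover,

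$$\mathbb E\xi_i^2\le4m_2(k),\qquad\mathbb EJ_i\le\frac{2m_2(k)}{\varepsilon k}+L(A)-L(k).$$

Set $V_i=W_i+\varepsilon(k-i)$ and $w=2\varepsilon k$, and note that $b\le w$. Suppose that $R_i\le A$ for all $s<i\le k$.

If $V_j>w$, then $W_j>\varepsilon k$. Using (6) when $R_i\le k$ and (5) otherwise, we get $W_i-W_j\le J_i+Y_i$. Hence $V_i\le V_j+J_i+\xi_i-b$.

If $V_j\le w$, then (5) and $R_i\le\varepsilon k+J_i$ give $V_i\le2w+J_i$.

Lemma 2 with $\eta=1/4$ completes the proof. □

*Proof of Theorem 1(a).* Apply Proposition 1 with $s=0$ and $A=2k(1+g(k))$. Under $(C_{1+g})$, the hypothesis $|\mu(k)|\le b$ holds for large $k$, and the bound tends to zero by Lemma 1. The condition on $W_0=0$ holds automatically. Thus $\mathbb P(D_k>8\varepsilon)\to0$. □

*Proof of Theorem 1(b).* Suppose $D_k\to0$ in probability. Put

$$\varphi=1+L(k),\qquad A=2k\varphi,\qquad\Delta=L(A)-L(k),\qquad\epsilon_k=\max_{k\le j\le2k}\mathbb P(W_j>k/2).$$

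Then $\epsilon_k\to0$. Let $f(w)=\min\{(w-k/2)^+,A\}$. By (5),

$$f(W_{j+1})-f(W_j)\ge\begin{cases}\min\{(R_{j+1}-k)^+,A\}&\text{if }W_j\le k/2,\\-\min\{R_{j+1},A\}&\text{if }W_j>k/2.\end{cases}$$

Take expectations and sum over $k\le j<2k$. Since $R_{j+1}$ is independent of $W_j$,

$$\epsilon_kA\ge\mathbb Ef(W_{2k})\ge k\big[(1-\epsilon_k)\Delta-\epsilon_k(\Delta+L(k))\big].$$

Hence $(1-2\epsilon_k)\Delta\le3\epsilon_k\varphi$, which is the second half of $(C_{1+L})$. By Lemma 1, $m_2(k)=o(k\varphi)$.

For the first half, fix $U$. Choose a smooth function $\chi$ supported in the unit ball about $I$, with differential $\langle U,\cdot\rangle$ at $I$. Let $k\le j<2k$ and $R_{j+1}\le k$. We claim that

$$\chi(M_{j+1})-\chi(M_j)=\frac{\langle U,Z_{j+1}\rangle}{j+1}+O\!\left(\frac{\min(D_j,1)(1+R_{j+1})}k+\frac{1+R_{j+1}^2}{k^2}\right).$$

For $D_j\le4$, this follows from Taylor's formula along the geodesic step, the smoothness of $\chi$, and (4). For $D_j>4$, (5) gives $D_{j+1}>1$. The left side then vanishes, and the error term absorbs the main term.

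Samples with $R_{j+1}>k$ change $\chi$ by a bounded amount. Taking expectations and summing gives

$$\mathbb E\chi(M_{2k})-\mathbb E\chi(M_k)=\langle U,\mu(k)\rangle\sum_{j=k}^{2k-1}\frac1{j+1}+O\!\left(\varphi\max_{j\ge k}\mathbb E\min(D_j,1)+\frac{1+m_2(k)}k\right).$$

The left side tends to zero, the sum is at least $1/2$, and the error is $o(\varphi)$. Letting $U$ range over a basis gives $|\mu(k)|=o(\varphi)$. □

*Proof of Theorem 1(c) and of (3).* If $\mathbb ER<\infty$, the conditions in (a) and (b) coincide, so assume $\mathbb ER=\infty$.

A matrix that commutes with $U$ preserves its eigenspaces, and these are proper subspaces. By irreducibility and compactness, $\int|[U,\Theta]|^2\,d\nu_t(\Theta)$ is therefore bounded away from zero, uniformly in $U$ and in large $t$. Since $\psi(U,Z)\ge\frac R4|[U,Z/R]|^2-1$, there is $c>0$ with

$$1+g(t)\ge c\,m_1(t)\qquad\text{for large }t. \tag{7}$$

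Under $(C_{1+L})$, Lemma 1 gives $m_1(k)\sim L(k)$. Thus $1+g(k)$ is comparable to $1+L(k)$ and no larger than it. So $(C_{1+g})$ holds, and (a) applies.

Finally, $(C_{1+L})$ implies (3) by monotonicity. Conversely, (3) gives $L(2k)\sim L(k)$, so $L$ is slowly varying. Then $L(2k(1+L(k)))\sim L(kL(k))\sim L(k)$. □

## 5 Proof of the Escape Law

We use a distance adapted to $\Lambda$, in which the rate of return can be computed exactly. For symmetric $Y$, let $\omega_q(Y)$ be the sum of its $q$ largest eigenvalues. Let $\Gamma=\mathrm{diag}(\gamma_1>\dots>\gamma_n)$ have the eigenvalues of $-\Lambda$, and put $u_q=\omega_q(\Gamma)$. For trace-free $Y$, and for $x,y$ of determinant one, define

$$N(Y)=\max_{1\le q<n}\frac{\omega_q(Y)}{u_q},\qquad\delta(x,y)=N\big(\mathrm{Log}(x^{-1/2}yx^{-1/2})\big).$$

The function $\delta$ is invariant under congruence, is comparable to $d$, and scales linearly along geodesics. The number $\omega_q(\mathrm{Log}(x^{-1/2}yx^{-1/2}))$ is the logarithm of the least $c$ with $\wedge^qy\le c\wedge^qx$, which gives the triangle inequality. The norm bound in (2), applied to exterior powers, shows that $\delta(I,\cdot)$ is convex.

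We have $\delta(X,I)=R$ and $\delta(I,X)=\kappa R$. Put $K=\sup_{Y\ne0}N(-Y)/N(Y)$, so that $K\ge\kappa$. With $V_j=j\delta(I,M_j)$, Lemma 3 gives

$$V_j-R_{j+1}\le V_{j+1}\le V_j+\kappa R_{j+1},\qquad V_{j+1}\ge\kappa R_{j+1}-KV_j. \tag{8}$$

Far from $I$, the first lower bound is nearly attained.

**Lemma 4.** *There are $c_1\in(0,1/\kappa]$ and finite i.i.d. variables $C_i\ge0$, independent of the sequence $(R_i)$, such that*

$$V_{j+1}\le V_j-R_{j+1}+C_{j+1}\left(1+\frac{jR_{j+1}}{c_1V_j}\right)\qquad\text{whenever }V_j>0\text{ and }R_{j+1}\le c_1V_j.$$

*Proof.* We first show that, for small $c_1$ and trace-free $Y=\mathrm{diag}(y_1\ge\dots\ge y_n)$,

$$N(Y-s\Gamma)\le N(Y)-s\qquad(0\le s\le c_1N(Y)). \tag{9}$$

Normalize $N(Y)=1$. Put $\gamma_*=\min_q(\gamma_q-\gamma_{q+1})$ and $e_q=u_q-\omega_q(Y)\ge0$, with $e_0=e_n=0$. Then

$$y_q-y_{q+1}=\gamma_q-\gamma_{q+1}-2e_q+e_{q-1}+e_{q+1}\ge\gamma_*-2e_q.$$

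So every $q$-element set $S\ne\{1,\dots,q\}$ satisfies

$$\sum_{p\in S}y_p\le u_q-e_q-(y_q-y_{q+1})\le u_q-\gamma_*/2.$$

For $s\le\gamma_*/(4\sqrt n)$ this gives $\sum_{p\in S}(y_p-s\gamma_p)\le(1-s)u_q$. The same bound is immediate for $S=\{1,\dots,q\}$, and (9) follows.

Now choose an ordered eigenbasis of $M_j$, measurably in the past. In this basis $M_j=e^Y$ with $Y$ as above, and $X_{j+1}=Qe^{-R\Gamma}Q^\top$, where $R=R_{j+1}$. The matrix $Q$ is Haar distributed and independent of $R$ and of the past.

Almost surely $Q=T_+T_-$, with $T_+$ upper unitriangular and $T_-$ lower triangular. The diagonal of $Y$ is nonincreasing and that of $-R\Gamma$ is nondecreasing. Hence the entries of

$$e^{-Y/2}T_+^{\pm1}e^{Y/2}\qquad\text{and}\qquad e^{R\Gamma/2}T_-^{\pm1}e^{-R\Gamma/2}$$

are bounded in absolute value by those of $T_+^{\pm1}$ and $T_-^{\pm1}$. It follows that $d(M_j,T_+e^YT_+^\top)$ and $d(X_{j+1},T_+e^{-R\Gamma}T_+^\top)$ are bounded by a function of $Q$ alone.

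By (2), the same function bounds the distance from $M_j\#_\tau X_{j+1}$ to $T_+e^{(1-\tau)Y-\tau R\Gamma}T_+^\top$, for every $\tau\in[0,1]$. The triangle inequality and the invariance of $\delta$ now give

$$\delta(I,M_j\#_\tau X_{j+1})\le N\big((1-\tau)Y-\tau R\Gamma\big)+C_{j+1},$$

where $C_{j+1}$ is a fixed function of $Q$.

Take $\tau=c_1N(Y)/(R+c_1N(Y))$. By (9), the right side is at most $(1-\tau)N(Y)-\tau R+C_{j+1}$. The hypothesis $R\le c_1V_j$ means that $\tau\ge1/(j+1)$. Convexity of $\delta(I,\cdot)$ therefore yields $V_{j+1}\le V_j-R+C_{j+1}/\tau$, as claimed. □

*Proof of Theorem 2.* We use the slowly varying case of Lemma 1 throughout. Note that $a_k/k\to\infty$ and $k\,\mathbb P(R>a_k)\to0$.

**Step 1: a lower bound at large scales.** We show that, for all sequences $j\in[k/2,k]$ and $w\le a_k$ with $w/k\to\infty$,

$$\mathbb P(V_j\le w)\ge\big(L(w)/L(a_k)\big)^\kappa-o(1). \tag{10}$$

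Passing to a subsequence, assume $L(w)/L(a_k)\to\rho$. We may suppose $\rho>0$. Fix $\eta\in(0,1/4]$ and an integer $r\ge1$, taking $r=1$ if $\rho=1$. Choose levels $w/4=w_0<\dots<w_r=a_k$ such that the numbers $L(w_q)$ form a geometric progression. Slow variation gives $w_q=o(a_k)$ for $1\le q<r$.

Split $\{1,\dots,j\}$ into consecutive windows, numbered $r,r-1,\dots,1$ in order of time. For $q<r$, window $q$ has length

$$\ell_q=\left\lceil\frac{8w_q}{\eta\rho L(w_q)}\right\rceil=o(k).$$

Window $r$ takes the remaining steps. With probability $1-o(1)$, all samples in window $q$ satisfy $R_i\le w_q$.

In window $q$, write $\bar w=w_{q-1}$ and define

$$F_i=\min\Big\{(1+\kappa)R_i,\ C_i\Big(1+\frac{kR_i}{c_1\bar w}\Big)\Big\},\qquad b=m_1(c_1\bar w),$$

$$J_i=F_i1_{\{R_i\le c_1\bar w\}}+\kappa R_i1_{\{c_1\bar w<R_i\le w_q\}},\qquad\xi_i=b-R_i1_{\{R_i\le c_1\bar w\}}.$$

When all $R_i\le w_q$, Lemma 4 and (8) give the two recursive inequalities of Lemma 2 at level $\bar w$. For every constant $B$,

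$$\mathbb E[F_i;R_i\le c_1\bar w]\le(1+\kappa)\mathbb P(C_1>B)L(\bar w)+B+\frac{BkL(\bar w)}{c_1\bar w}.$$

Hence this expectation is $o(L(\bar w))$. Since $b\sim L(\bar w)$, we obtain

$$\mathbb EJ_i/b\to\kappa(\rho^{-1/r}-1),\qquad\mathbb E\xi_i^2=o(\bar wb).$$

Window $r$ starts from $V_0=0$. For $q<r$ and large $k$, we have $4w_q\le\eta b\ell_q$. So, by Lemma 2, on a suitable event window $q$ ends with $V\le4w_{q-1}$, provided that $q=r$ or that it starts with $V\le4w_q$. These events depend on disjoint blocks of the i.i.d. pairs $(R_i,C_i)$. For large $r$, or for $\rho=1$, it follows that

$$\liminf\mathbb P(V_j\le w)\ge\left(1-\frac{\kappa(\rho^{-1/r}-1)}{1-2\eta}\right)^r.$$

If $\rho=1$ this is (10). Otherwise let $r\to\infty$ and then $\eta\to0$.

**Step 2: the final approach to $I$.** Fix $0<\varepsilon\le1$. Choose $w$ with $w/k\to\infty$ so slowly that $L(w)\sim L(k)$ and $w\le k\sqrt{L(k)}$. Let $s=k-\lceil Bw/L(k)\rceil$, so that $k-s=o(k)$.

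We have $\mu=0$, and (7) shows that $1+g(k)$ is comparable to $L(k)$. For a large constant $B$, the event $V_s\le w$ therefore implies the condition on $W_s$ in Proposition 1. With $A=w$, the bound in that proposition tends to zero. Together with (10), this gives

$$\mathbb P(D_k\le8\varepsilon)\ge\big(L(k)/L(a_k)\big)^\kappa-o(1).$$

**Step 3: the upper bound.** Pass to a subsequence along which $L(k)/L(a_k)\to\rho$. We may suppose $\rho<1$. Since $\delta$ and $d$ are comparable, it suffices to show that $\limsup\mathbb P(V_k\le\varepsilon k)\le\rho^\kappa$ for every $\varepsilon>0$.

For $i\le k$ consider the event

$$\mathcal B_i=\{\kappa R_i>KV_{i-1}+R_{i+1}+\dots+R_k+\varepsilon k\}.$$

On $\mathcal B_i$, (8) gives $V_j>R_{j+1}+\dots+R_k+\varepsilon k$ for $i\le j\le k$. In particular $V_k>\varepsilon k$. Also $V_{i'-1}>R_{i'}$ for $i<i'\le k$, which excludes $\mathcal B_{i'}$ because $K\ge\kappa$. Thus the events $\mathcal B_i$ are disjoint subsets of $\{V_k>\varepsilon k\}$.

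Fix $\rho<\rho_1<\rho_2<1$ and a small $\eta>0$. Define $t_1,t_2$ by $L(t_1)=\rho_1L(a_k)$ and $L(t_2)=\rho_2L(a_k)$. Slow variation gives $t_1/k\to\infty$ and $t_2/a_k\to0$.

Condition on $R_i=t\in(t_1,t_2]$, where $\ell=k-i$ satisfies $0\le\ell\le(1-3\eta)\kappa t/L(t)$. The following estimates are uniform in $t$ and $\ell$.

- We have $\ell=o(k)$ and $\varepsilon k<\eta\kappa t$.
- With probability $1-o(1)$, $R_{i+1}+\dots+R_k\le(1-2\eta)\kappa t$. Indeed, $\ell\,\mathbb P(R>t)\to0$, and the sum truncated at $t$ has mean at most $(1-3\eta)\kappa t$ and variance $o(t^2)$.
- By (10), $\mathbb P(KV_{i-1}\le\eta\kappa t)\ge(1-o(1))(L(t)/L(a_k))^\kappa$.

The last two events are independent of each other and of $R_i$, and together they imply $\mathcal B_i$. Summing over $\ell$ gives

$$\mathbb P(V_k>\varepsilon k)\ge\frac{1-3\eta-o(1)}{L(a_k)^\kappa}\int_{(t_1,t_2]}\kappa L(t)^{\kappa-1}\,dm_1(t).$$

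Since $m_1-L=o(L)$, integration by parts shows that the integral equals $L(t_2)^\kappa-L(t_1)^\kappa+o(L(a_k)^\kappa)$. Hence

$$\liminf\mathbb P(V_k>\varepsilon k)\ge(1-3\eta)(\rho_2^\kappa-\rho_1^\kappa).$$

Let $\eta\to0$, $\rho_1\to\rho$ and $\rho_2\to1$.

**Step 4: the non-recursive mean.** This mean has determinant one and minimizes the geodesically convex function $\Phi(x)=\sum_{i\le k}(d^2(x,X_i)-R_i^2)$, which vanishes at $I$. For $0<\varepsilon\le1$, Theorem 3 gives

$$\Phi(e^{\varepsilon U})\ge-2\varepsilon\Big|\sum_{i\le k}Z_i\Big|+2c_0\varepsilon^2\sum_{i\le k}\psi(U,Z_i).$$

With probability tending to one, all $R_i\le a_k$. Also $km_2(a_k)=o(a_k^2)$. Apply Chebyshev's inequality to the truncated $Z_i$ and to the coefficients of the truncated quadratic forms $\psi(\cdot,Z_i)$. This gives

$$\sum_{i\le k}Z_i=o_{\mathbb P}(a_k),\qquad\min_U\sum_{i\le k}\psi(U,Z_i)\ge kg(a_k)-o_{\mathbb P}(a_k).$$

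By (7), $kg(a_k)$ is at least a constant multiple of $a_k$. So, with probability tending to one, $\Phi(e^{\varepsilon U})>0$ for all $U$. By convexity the minimizer then lies within $\varepsilon$ of $I$. □

## 6 Examples

### 6.1 Symmetric Distributions

Suppose that $z$ satisfies (KF), that $Z$ and $-Z$ have the same law, and that $t\,\mathbb P(R>t)\to0$. Then $\mu=0$, and $L(2kh)-L(k)=o(\log2h)$ for $h=1+g(k)$. Theorem 1(a) applies without irreducibility. This is the recursive counterpart of the i.i.d. theorem of [9].

### 6.2 Cauchy Tails

Let $X=e^{R\Theta}$, with $\mathbb P(R>t)=1/t$ for $t\ge1$. Let $\Theta$ be an independent trace-free symmetric matrix of norm one with $\mathbb E\Theta=0$. Then $L(t)=1+\log t$ for $t\ge1$, and (3) holds.

If the support of $\Theta$ has no common invariant subspace other than $0$ and $\mathbb R^n$, then $M_k\to I$ in probability. The Euclidean average of the $\mathrm{Log}\,X_i$ does not converge to any constant. The limit $I$ is determined by the tail alone. Indeed, mixing in any integrable distribution of determinant one, with any weight less than one, preserves both irreducibility and (3).

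If instead $\Theta=\pm\mathrm{diag}(1,-1)/\sqrt2$ with equal probabilities, the samples commute. Then $\mathrm{Log}\,M_k$ is the Euclidean average, and convergence fails although (3) holds. So irreducibility cannot be dropped from Theorem 1(c).

### 6.3 A Threshold for the Recursive Estimator

In Theorem 2, let $\mathbb P(R>t)=t^{-1}\exp(c(\log t)^\beta)$ for large $t$, where $c>0$ and $0<\beta<1$. Then

$$L(t)\sim\frac{(\log t)^{1-\beta}}{c\beta}e^{c(\log t)^\beta},\qquad\log\frac{L(a_k)}{L(k)}=(1+o(1))\,c^2\beta(\log k)^{2\beta-1}+o(1).$$

Consequently, for every $\varepsilon>0$,

$$\lim_{k\to\infty}\mathbb P\big(d(M_k,I)\le\varepsilon\big)=\begin{cases}1&\text{if }\beta<1/2,\\e^{-\kappa c^2/2}&\text{if }\beta=1/2,\\0&\text{if }\beta>1/2.\end{cases}$$

The non-recursive mean is consistent in all three cases.

## 7 Conclusions

For distributions on $\mathbf P_n$ with an irreducible tail, we have found the exact range of the weak law for the recursive Karcher expectation estimator. It extends past the first moment and past the Kolmogorov–Feller tail condition. For the family of Theorem 2, we computed the probability of escape and showed that the recursive estimator can fail while the non-recursive mean converges. For reducible tails, Theorem 1 gives a sufficient condition and a necessary condition that need not agree, and we do not determine the exact criterion there.
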